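# Eliminating Intensional Functions from Non-Plain Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the functional stable model semantics of Bartholomew and Lee, an intensional function can be replaced by its graph in a "plain" formula. For other formulas, such as $a+b=5$, this method fails. We ask which representations of functions by predicates do work. We show that the *complement* of the graph works for every formula: it gives a modular, linear-size translation into formulas whose intensional constants are all predicates. In general, a first-order definable representation admits a modular translation without auxiliary constants exactly when a second interpretation can be written over the first by deleting atoms, with first-order decoding. Over finite universes, a counting bound holds even if each rule has private auxiliary constants. It excludes the graph on three or more elements. It also shows that functions with $m$ possible interpretations need $(1.2938\ldots+o(1))\log_2 m$ shared propositional atoms, and this number suffices. Finally, on infinite universes, arbitrary formulas can be made plain without changing the signature modularly if the largest arity of an intensional function is at least 2, only non-modularly if it is 0, and in general not at all if it is 1.

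## 1 Introduction

Answer set programs describe predicates by rules. Intensional functions allow the same kind of description for functions, such as the location of an object. The functional stable model semantics (FSM) of Bartholomew and Lee [2019] introduces them by a small change to the first-order stable model semantics of Ferraris *et al.* [2011]. Roughly, the rules must prevent a predicate from being made smaller, and a function from being changed at all.

For *plain* formulas, in which intensional functions occur only as the leading symbol of atoms $f(\mathbf t)=t'$, the extension reduces to the older semantics: each function can be replaced by its graph. Other formulas behave differently. Let $a$ and $b$ be intensional constants ranging over the integers. The fact

$$a+b=5 \tag{1}$$

has no stable models, because it does not determine $a$ and $b$. Together with $a-b=1$ it has exactly one. Unfolding (1) into the plain formula $\exists xy\,(a=x\land b=y\land x+y=5)$ makes every solution stable.

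Bartholomew and Lee [2019, Section 6.2] prove that some formulas are not strongly equivalent to any plain formula. They take this as the reason why their elimination method does not extend, and why FSM cannot be embedded in the semantics of Cabalar [2011]. Other work stays within the same boundary. The translation of Bartholomew and Lee [2013], which uses the graph together with its strong negation, assumes plain formulas. Fariñas del Cerro *et al.* [2013] handle arbitrary formulas by developing a new logic. The recent framework of Cabalar *et al.* [2026] subsumes FSM, but its translation into predicates covers only "rigid" functions, which may become undefined in the stability test but may not change value.

We ask whether the obstacle lies in the functions or in their graphs. *Which representations of functions by predicates allow intensional functions to be eliminated from all formulas?*

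The stability test compares a model with a rival interpretation. When only predicates are intensional, a rival can be described only by deleting true atoms. Deleting an atom from the graph records that a value has changed, but not what it has become. Deleting an atom from the complement of the graph records the new value as well. This observation leads to a translation for all formulas (Theorem 1).

It also leads to a complete answer for first-order definable representations. Such a representation admits a modular translation without auxiliary constants exactly when it is a first-order version of a code for writing twice on a write-once memory, in the sense of Rivest and Shamir [1982] (Theorem 2). Over finite universes we obtain exact bounds that also allow private auxiliary constants (Theorems 3 and 4). On infinite universes we determine when plain formulas of the same signature suffice (Theorem 5).

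Section 2 reviews FSM, and Section 3 presents the translation. Section 4 characterizes the representations that allow elimination. Section 5 applies the characterization to plain formulas, and Section 6 carries the translation over to other approaches to intensional functions. The proofs are in the appendix.

## 2 Review: Functional Stable Model Semantics

Formulas are built from atomic formulas and $\bot$ using $\land,\lor,\to,\forall,\exists$, and $\neg F$ abbreviates $F\to\bot$. A *program* is a finite nonempty set of sentences, identified with their conjunction. We fix a finite list $\mathbf c$ of *intensional* predicate and function constants, containing at least one function constant. Object constants are functions of arity 0.

We write $J\le^{\mathbf c}I$ if the interpretations $J$ and $I$ have the same universe, agree on all constants outside $\mathbf c$, and satisfy $p^J\subseteq p^I$ for each predicate $p$ in $\mathbf c$. There is no condition on the functions in $\mathbf c$. We then call $\langle J,I\rangle$ a *pair*, and write $J<^{\mathbf c}I$ if also $J\ne I$. Satisfaction by a pair is defined as follows, with elements of the universe used as their own names.

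- $\langle J,I\rangle$ satisfies an atomic formula if both $J$ and $I$ satisfy it.
- The clauses for $\bot,\land,\lor,\forall,\exists$ are classical.
- $\langle J,I\rangle\models F\to G$ if $I\models F\to G$ and, in addition, $\langle J,I\rangle\not\models F$ or $\langle J,I\rangle\models G$.

A model $I$ of $F$ is *stable* relative to $\mathbf c$ if there is no $J<^{\mathbf c}I$ with $\langle J,I\rangle\models F$. This restates the definition of $\mathrm{SM}[F;\mathbf c]$ in [Bartholomew and Lee, 2019]. The first-order formula $F^*(\widehat{\mathbf c})$ used there expresses $\langle J,I\rangle\models F$ when $\mathbf c$ is read in $I$ and its copy $\widehat{\mathbf c}$ is read in $J$.

By induction, $\langle I,I\rangle\models F$ iff $I\models F$, and $\langle J,I\rangle\models F$ implies $I\models F$. Hence $\langle J,I\rangle\models\neg F$ iff $I\not\models F$. In particular, adding $\neg F$ to a program only removes the stable models that satisfy $F$.

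A formula is *plain* if each atomic formula in it either contains no intensional function or has the form $f(\mathbf t)=t'$, with no intensional function in $\mathbf t,t'$. For plain $F$, let $F^{\rm gr}$ be obtained by replacing each such equality with $g_f(\mathbf t,t')$, where $g_f$ is a new intensional predicate. Let $\mathit{UEC}$ be the conjunction of the sentences $\neg\neg\forall\mathbf x\exists!y\,g_f(\mathbf x,y)$.

**Graph Theorem** [Bartholomew and Lee, 2019, Section 6.1]. *Let $F$ be a plain sentence. On universes with at least two elements, replacing the intensional functions by their graphs is a 1–1 correspondence between the stable models of $F$ and those of $F^{\rm gr}\land\mathit{UEC}$.*

## 3 Eliminating Intensional Functions in Favor of Co-Graphs

For each $n$-ary function constant $f$ in $\mathbf c$, take a new $(n+1)$-ary predicate constant $\bar f$. Let $\bar{\mathbf c}$ be $\mathbf c$ with each $f$ replaced by $\bar f$. The interpretation $\bar I$ is obtained from $I$ by replacing each $f^I$ with its *co-graph*

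$$\bar f^{\bar I}=\{(\boldsymbol\xi,\eta): f^I(\boldsymbol\xi)\neq\eta\}.$$

Let $B_f(\mathbf x,y)$ stand for

$$\forall z\,\big(z=y\lor\bar f(\mathbf x,z)\lor\neg\bar f(\mathbf x,z)\big).$$

This formula is classically valid. In a pair, it says that no atom $\bar f(\mathbf x,z)$ has been deleted, except possibly $\bar f(\mathbf x,y)$. By $\mathit{CG}$ we denote the conjunction, over all functions $f$ in $\mathbf c$, of

$$\neg\neg\forall\mathbf x\exists y\forall z\,(\bar f(\mathbf x,z)\leftrightarrow z\neq y), \tag{2}$$

$$\forall\mathbf x\exists y\,B_f(\mathbf x,y). \tag{3}$$

Consider an atomic formula $A$ that contains intensional functions. Replace an innermost occurrence of a term $f_1(\mathbf t_1)$, where $f_1\in\mathbf c$, by a new variable $y_1$. Continue in this way until no intensional function is left. This produces terms $f_1(\mathbf t_1),\dots,f_k(\mathbf t_k)$ and an atomic formula $A_0$. The tuple $\mathbf t_i$ contains no intensional function, and no new variables other than $y_1,\dots,y_{i-1}$. Define $A^\circ$ as

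$$\forall y_1\dots y_k\Big(\bigwedge_{i} B_{f_i}(\mathbf t_i,y_i)\ \to\ A_0\lor\bigvee_{i}\bar f_i(\mathbf t_i,y_i)\Big). \tag{4}$$

For any formula $F$, let $F^\circ$ be the result of replacing each such $A$ by $A^\circ$. The size of $F^\circ$ is linear in the size of $F$. The translation commutes with all connectives and quantifiers, so it can be applied rule by rule.

The combination of excluded middle formulas in the body with a disjunction in the head comes from the translation of causal rules by Ferraris *et al.* [2012, Section 5.4]. Formula (4) adapts that device from truth values to elements of an arbitrary universe.

**Theorem 1.** *For any sentence $F$, the mapping $I\mapsto\bar I$ is a 1–1 correspondence between the stable models of $F$ relative to $\mathbf c$ and the stable models of $F^\circ\land\mathit{CG}$ relative to $\bar{\mathbf c}$. Moreover, sentences $F$ and $G$ are satisfied by the same pairs iff $F^\circ\land\mathit{CG}$ and $G^\circ\land\mathit{CG}$ are.*

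**Example 1.** Fact (1) turns into the universal closure of

$$B_a(x)\land B_b(y)\ \to\ x+y=5\lor\bar a(x)\lor\bar b(y).$$

Let $a^I=1$ and $b^I=4$. Then $\bar I$ contains all atoms $\bar a(i)$ with $i\ne1$ and all atoms $\bar b(j)$ with $j\ne4$. Deleting $\bar a(2)$ and $\bar b(3)$ gives a pair that satisfies this rule and $\mathit{CG}$. So $\bar I$ is not stable, and the deleted atoms name the rival solution $a=2$, $b=3$.

## 4 Representations That Allow Elimination

### 4.1 Rewritable Representations

Fix a *background theory* $\Theta$. This is a set of sentences, possibly empty, in a signature $\tau$ of non-intensional constants. Programs may use any other non-intensional constants as well.

A *representation* $\delta$ consists of a finite list $\mathbf d$ of new predicate constants, each with a first-order definition in the signature $\tau\cup\mathbf c$. The interpretation $I^\delta$ is obtained from $I$ by interpreting $\mathbf d$ according to these definitions and dropping $\mathbf c$. We require $I\mapsto I^\delta$ to be injective on models of $\Theta$. Graphs and co-graphs, together with copies of the intensional predicates, are two examples.

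**Definition 1.** An *elimination* for $\delta$ assigns to each sentence $F$ a sentence $\mathit{Tr}(F)$ built from $\mathbf d$, $\tau$, and the non-intensional constants of $F$, so that the following holds on models of $\Theta$. For every program $\Pi$, the stable models of $\mathit{Tr}(\Pi)=\{\mathit{Tr}(F):F\in\Pi\}$ relative to $\mathbf d$ are exactly the interpretations $I^\delta$ such that $I$ is a stable model of $\Pi$.

This definition mentions only stable models. It does not require $\mathit{Tr}$ to be computable or to respect pairs.

**Definition 2.** A representation $\delta$ is *rewritable* if there are first-order formulas $\lambda_c$ ($c\in\mathbf c$) in the signature $\tau\cup\mathbf d\cup\widehat{\mathbf d}$ with the following property. Whenever $I\models\Theta$ and $J<^{\mathbf c}I$, there is $H<^{\mathbf d}I^\delta$ such that each $\lambda_c$ defines $c^J$ when $\mathbf d$ is read in $I^\delta$ and $\widehat{\mathbf d}$ is read in $H$. (To define a function means to define its graph.)

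In a write-once memory, each bit can be changed in one direction only [Rivest and Shamir, 1982]. Here $I$ is the first message, $J$ is the second, the permitted change is deletion, and the decoder sees both states of the memory.

**Theorem 2.** *A representation has an elimination iff it is rewritable. In that case it has an elimination computable in polynomial time.*

**Example 2.** Let $\Theta$ say that $\le$ is a linear order. Represent each function $f$ by two predicates, defined as $f(\mathbf x)\le y$ and $y\le f(\mathbf x)$. Given $J<^{\mathbf c}I$, let $H$ keep the atoms true in both $I^\delta$ and $J^\delta$. From $H$ one can define the maximum and the minimum of $f^I(\boldsymbol\xi)$ and $f^J(\boldsymbol\xi)$. Since $I^\delta$ defines $f^I$, this defines $f^J$. Thus the two-sided order encoding has an elimination.

### 4.2 A Lower Bound That Allows Auxiliary Constants

Modular translations often introduce auxiliary constants that are local to a rule, as in [Janhunen, 2006]. The next definition allows this and drops all definability requirements.

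A *finite base* is an interpretation of non-intensional constants in which the universe is finite, every element is named by an object constant, and a binary predicate constant $\mathit{Neq}$ denotes disequality. We consider sentences built from these constants and $\mathbf c$, and only interpretations that extend the base.

**Definition 3.** An *extended elimination* over a finite base consists of the following.

- A finite set of new *shared* constants. The intensional ones among them form a list $\mathbf d$ of predicate constants.
- For each sentence $F$, a sentence $\mathit{Tr}(F)$ built from constants of the base, shared constants, and *private* constants. The private constants may be intensional or not, and of any kind and arity, but they occur in no $\mathit{Tr}(G)$ with $G\ne F$.
- A partial function that *reads* interpretations of the shared constants as interpretations of $\mathbf c$.

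For every program $\Pi$, each stable model of $\mathit{Tr}(\Pi)$ must be read as a stable model of $\Pi$, and each stable model of $\Pi$ must arise in this way. Stability for $\mathit{Tr}(\Pi)$ is relative to $\mathbf d$ and the intensional private constants of its members.

**Theorem 3.** *Consider an extended elimination over a finite base, and an interpretation $I$ such that exactly $m$ interpretations $J$ satisfy $J\le^{\mathbf c}I$. Some interpretation of the shared constants that is read as $I$ makes at least $\log_2 m$ ground atoms of $\mathbf d$ true.*

**Corollary 1.** *Let $\mathbf c$ contain an $n$-ary function constant, and consider a finite base with $N$ elements.*

*(a) If $N\ge3$, there is no extended elimination whose shared constants are those of the graph representation, read by inverting that representation.*

*(b) If an extended elimination has $r$ shared intensional predicates, all of arity at most $n$, then $N\le2^r$.*

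Part (a) shows that private constants cannot repair the graph representation. Part (b) shows that the arity $n+1$ in Theorem 1 is optimal for modular translations that work on all finite universes with a fixed list of shared constants.

### 4.3 The Number of Propositional Atoms

Theorem 3 is tight, and it determines the cost of a propositional encoding.

**Theorem 4.** *Let $\mathbf c$ consist of function constants that have $m\ge2$ joint interpretations over a finite base. An extended elimination whose shared constants are $k$ propositional constants exists iff*

$$\sum_{j\ \ge\ \log_2 m}\binom kj\ \ge\ m. \tag{5}$$

*When (5) holds, no private constants are needed. As $m\to\infty$, the least such $k$ is $(\gamma+o(1))\log_2m$, where $\gamma=1.2938\ldots$ is the root of $\gamma\log_2\gamma-(\gamma-1)\log_2(\gamma-1)=1$.*

The same constant was found by Rivest and Shamir [1982] as the cost of writing twice on a write-once memory. The theorem counts atoms and gives no bound on the length of the translated formulas.

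**Example 3.** A constant with four values can be eliminated using three atoms, by assigning to its values the four subsets of size at least two. Its graph uses four atoms and does not allow elimination.

## 5 Non-Plain and Plain Formulas of the Same Signature

In this section, universes have at least two elements. A *plain translation* on a class of universes assigns to each sentence $F$ a plain sentence $F'$, built from $\mathbf c$ and the constants of $F$, that has the same stable models as $F$ on these universes. It is *modular* if every program $\Pi$ has the same stable models there as $\{F':F\in\Pi\}$.

Both requirements are weaker than strong equivalence. So the negative result of Bartholomew and Lee does not decide whether they can be met.

**Theorem 5.** *Let $n$ be the largest arity of a function constant in $\mathbf c$.*

*(a) If $n=0$, there is a plain translation on all universes, but there is no modular one on the infinite universes.*

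*(b) If $n=1$, there is no plain translation on the finite universes and none on the infinite universes.*

*(c) If $n\ge2$, there is a modular plain translation on the infinite universes, computable in polynomial time.*

**Example 4.** Let $\mathbf c$ consist of a unary function $f$, and consider the program

$$f(f(x))=x,\qquad\qquad f(y)=y\ \leftarrow\ f(x)=x.$$

The rivals of the identity function that satisfy it are the involutions without fixed points. Thus the identity on a finite set is stable iff the set has an odd number of elements. The proof of (b) shows that plain formulas cannot express this.

On a finite universe with at least three elements, Corollary 1(a) and the Graph Theorem exclude modular plain translations for every $n$. We do not settle whether non-modular ones exist on the finite universes when $n\ge2$.

## 6 Other Approaches to Intensional Functions

### 6.1 Relation to Causal Theories and IF-Programs

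Let $\mathbf c$ consist of function constants. Causal theories [Lifschitz, 1997] and IF-programs [Lifschitz, 2012] associate with each rule $\rho$ a first-order sentence $\varphi_\rho(\widehat{\mathbf c},\mathbf c)$. For a causal rule $F\Leftarrow G$, it is the universal closure of $G\to F(\widehat{\mathbf c})$. For a rule of an IF-program, it is obtained from the universal closure of the rule by substituting $\widehat{\mathbf c}$ for the occurrences of $\mathbf c$ outside the scope of negation. In both cases the intended models are those of

$$\bigwedge_\rho\varphi_\rho(\mathbf c,\mathbf c)\ \land\ \neg\exists\widehat{\mathbf c}\,\Big(\widehat{\mathbf c}\ne\mathbf c\land\bigwedge_\rho\varphi_\rho(\widehat{\mathbf c},\mathbf c)\Big). \tag{6}$$

Bartholomew and Lee [2019, Section 7] relate these formalisms to FSM for rules of a restricted, definite form. Ferraris *et al.* [2012] translate causal theories with explainable predicates whose heads are disjunctions or equivalences of literals. With co-graphs, no restriction on the rules is needed.

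**Theorem 6.** *Let $\mathbf c$ consist of function constants. From each causal rule or IF-rule $\rho$ one can compute in polynomial time a sentence $G_\rho$ such that, for every finite set of rules, $I\mapsto\bar I$ is a 1–1 correspondence between the models of (6) and the stable models of $\mathit{CG}\land\bigwedge_\rho G_\rho$ relative to $\bar{\mathbf c}$.*

### 6.2 Relation to Partial Functions

Cabalar *et al.* [2026] generalize both FSM and the semantics of Cabalar [2011]. Functions may be partial, and an atomic formula with an undefined term is false. The relation $J\le^{\mathbf c}I$ requires the domain of $f^J$ to be included in the domain of $f^I$, but the values may differ. The other definitions are as in Section 2. We consider the one-sorted case in which the non-intensional functions are total.

Represent a partial function $f$ by the complement $\bar f$ of its graph and an intensional predicate $\mathit{Def}_f$ for its domain. Let $\mathit{PG}$ be the conjunction, over all functions $f$ in $\mathbf c$, of (3) and

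$$\neg\neg\forall\mathbf x\Big(\big(\mathit{Def}_f(\mathbf x)\leftrightarrow\exists y\,\neg\bar f(\mathbf x,y)\big)\land\forall yz\,\big(y=z\lor\bar f(\mathbf x,y)\lor\bar f(\mathbf x,z)\big)\Big), \tag{7}$$

$$\forall\mathbf xy\,\big(\mathit{Def}_f(\mathbf x)\lor\bar f(\mathbf x,y)\lor\neg\bar f(\mathbf x,y)\big). \tag{8}$$

Define $F^\bullet$ like $F^\circ$, but use in place of (4) the formula

$$\bigwedge_{i=1}^{k+1}\forall y_1\dots y_{i-1}\Big(\bigwedge_{j<i}B_{f_j}(\mathbf t_j,y_j)\ \to\ C_i\lor\bigvee_{j<i}\bar f_j(\mathbf t_j,y_j)\Big), \tag{9}$$

where $C_i$ is $\mathit{Def}_{f_i}(\mathbf t_i)$ for $i\le k$ and $C_{k+1}$ is $A_0$. The size of $F^\bullet$ is at most quadratic in the size of $F$.

**Theorem 7.** *In this setting, for any sentence $F$, replacing each intensional partial function by its co-graph and its domain is a 1–1 correspondence between the stable models of $F$ and the stable models of $F^\bullet\land\mathit{PG}$.*

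## 7 Conclusion

Intensional functions can be eliminated from every formula of FSM, one atomic formula at a time, if they are represented by the complements of their graphs. The restriction to plain formulas in earlier modular translations comes from the choice of representation. What such a translation needs is enough true atoms to describe a rival interpretation by deleting some of them.

We have not evaluated the translation experimentally. Comparing co-graphs, order encodings, and short write-once codes as inputs to answer set solvers is a natural next step.

## References

- M. Bartholomew and J. Lee. A functional view of strong negation in answer set programming. arXiv:1312.6130, 2013.
- M. Bartholomew and J. Lee. First-order stable model semantics with intensional functions. *Artificial Intelligence*, 273:56–93, 2019. arXiv:2307.10225.
- P. Cabalar. Functional answer set programming. *Theory and Practice of Logic Programming*, 11(2–3):203–233, 2011.
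- P. Cabalar, J. Fandinno, J. Gryzen, Z. Hansen, and R. Pandey. Answer set programs with intensional functions and aggregates. arXiv:2612.08207, 2026.
- P. Cabalar and P. Ferraris. Propositional theories are strongly equivalent to logic programs. *Theory and Practice of Logic Programming*, 7(6):745–759, 2007.
- C. C. Chang and H. J. Keisler. *Model Theory*. North-Holland, third edition, 1990.
- L. Fariñas del Cerro, D. Pearce, and A. Valverde. FQHT: The logic of stable models for logic programs with intensional functions. In *Proceedings of IJCAI*, 2013.
- P. Ferraris, J. Lee, and V. Lifschitz. Stable models and circumscription. *Artificial Intelligence*, 175:236–263, 2011.
- P. Ferraris, J. Lee, Y. Lierler, V. Lifschitz, and F. Yang. Representing first-order causal theories by logic programs. *Theory and Practice of Logic Programming*, 12(3), 2012. arXiv:1103.4558.
- T. Janhunen. Some (in)translatability results for normal logic programs and propositional theories. *Journal of Applied Non-Classical Logics*, 16(1–2):35–86, 2006.
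- L. Libkin. *Elements of Finite Model Theory*. Springer, 2004.
- V. Lifschitz. On the logic of causal explanation. *Artificial Intelligence*, 96:451–465, 1997.
- V. Lifschitz. Logic programs with intensional functions. In *Proceedings of KR*, pages 24–31, 2012.
- R. L. Rivest and A. Shamir. How to reuse a "write-once" memory. *Information and Control*, 55:1–19, 1982.

## Appendix: Proofs

### A.1 Proof of Theorem 1

For a pair $\langle J,I\rangle$, let $H_{J,I}$ be obtained from $\bar I$ by interpreting each predicate $p$ in $\mathbf c$ as $p^J$, and each $\bar f$ as

$$\{(\boldsymbol\xi,\eta):\eta\ne f^I(\boldsymbol\xi)\text{ and }\eta\ne f^J(\boldsymbol\xi)\}.$$

Note that $H_{I,I}=\bar I$.

**Lemma 1.**
*(a) The mapping $\langle J,I\rangle\mapsto\langle H_{J,I},\bar I\rangle$ is a bijection from the pairs relative to $\mathbf c$ onto the pairs relative to $\bar{\mathbf c}$ that satisfy $\mathit{CG}$.*

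*(b) $\eta=f^J(\boldsymbol\xi)$ iff $\langle H_{J,I},\bar I\rangle$ satisfies $B_f(\boldsymbol\xi,\eta)$ and does not satisfy $\bar f(\boldsymbol\xi,\eta)$.*

**Proof.** A pair $\langle H,T\rangle$ satisfies the sentences (2) iff $T=\bar I$ for some $I$, which is then unique. For such a pair, let $\Delta_f(\boldsymbol\xi)$ be the set of all $\zeta$ such that $\bar f(\boldsymbol\xi,\zeta)$ is true in $\bar I$ and false in $H$. The pair satisfies $B_f(\boldsymbol\xi,\eta)$ iff $\Delta_f(\boldsymbol\xi)\subseteq\{\eta\}$. So (3) says that each $\Delta_f(\boldsymbol\xi)$ has at most one element.

This holds iff $H=H_{J,I}$ for some $J$. That $J$ is unique: $f^J(\boldsymbol\xi)$ is the element of $\Delta_f(\boldsymbol\xi)$ if there is one, and $f^I(\boldsymbol\xi)$ otherwise. This proves (a).

The two conditions in (b) say that $\Delta_f(\boldsymbol\xi)\subseteq\{\eta\}$ and $\eta\in\Delta_f(\boldsymbol\xi)\cup\{f^I(\boldsymbol\xi)\}$. If $\Delta_f(\boldsymbol\xi)$ is empty, they hold exactly for $\eta=f^I(\boldsymbol\xi)$. Otherwise they hold exactly for its element. ∎

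**Lemma 2.** *For every sentence $F$, possibly containing names of elements, $\langle J,I\rangle\models F$ iff $\langle H_{J,I},\bar I\rangle\models F^\circ$.*

**Proof.** We use induction on $F$, for all pairs at once. The claim is clear for atomic formulas without intensional functions. For any other atomic formula $A$, consider the following condition.

$(\dagger_J)$ For all values of $y_1,\dots,y_k$, if $\langle H_{J,I},\bar I\rangle$ satisfies every $B_{f_i}(\mathbf t_i,y_i)$ and no $\bar f_i(\mathbf t_i,y_i)$, then it satisfies $A_0$.

By the clause for implication, $\langle H_{J,I},\bar I\rangle\models A^\circ$ iff both $(\dagger_J)$ and $(\dagger_I)$ hold.

Apply Lemma 1(b) for $i=1,\dots,k$ in turn. Exactly one assignment satisfies the premise of $(\dagger_J)$, namely the one that gives each $y_i$ the value in $J$ of the term it replaced. The formula $A_0$ has no intensional functions, so the pair satisfies it iff $H_{J,I}$ does. Under that assignment, this means $J\models A$. Thus $(\dagger_J)$ is equivalent to $J\models A$. In the same way, $(\dagger_I)$ is equivalent to $I\models A$.

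For an implication, use the induction hypothesis for both $\langle J,I\rangle$ and $\langle I,I\rangle$. The other cases are immediate. ∎

By Lemmas 1 and 2, the bijection matches the pairs that satisfy $F$ with the pairs that satisfy $F^\circ\land\mathit{CG}$. Since it is injective, $H_{J,I}=\bar I$ iff $J=I$. Both claims of the theorem follow. ∎

### A.2 Defining Sets of Pairs

For a first-order sentence $\varphi(\widehat{\mathbf d},\mathbf d)$, we write $\varphi(H,T)$ to say that it is true when $\widehat{\mathbf d}$ is read in $H$ and everything else is read in $T$. The next lemma is a first-order counterpart of the propositional definability result of Cabalar and Ferraris [2007].

**Lemma 3.** *Let $\mathbf d$ be a list of predicate constants. From any first-order sentence $\varphi(\widehat{\mathbf d},\mathbf d)$ one can compute in polynomial time a sentence $G$, built from $\mathbf d$ and the non-intensional constants of $\varphi$, such that for all $H\le^{\mathbf d}T$,*

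$$\langle H,T\rangle\models G\quad\text{iff}\quad\varphi(H,T)\text{ and }\varphi(T,T).$$

**Proof.** Let $C$ be the conjunction of the sentences $\forall\mathbf x\,(d(\mathbf x)\lor\neg d(\mathbf x))$ for $d\in\mathbf d$. It is classically valid, and $\langle H,T\rangle\models C$ iff $H=T$.

Put $\varphi$ in negation normal form. Obtain $\varphi^+$ by replacing

- each positive literal $\widehat d(\mathbf t)$ with $d(\mathbf t)$;
- each literal $\neg\widehat d(\mathbf t)$ with $d(\mathbf t)\to C$;
- each other literal $L$ with $\neg\neg L$.

If $H\ne T$, the pair satisfies each replacement iff the original literal is true. Hence it satisfies $\varphi^+$ iff $\varphi(H,T)$. Take $G$ to be $\neg\neg\varphi(\mathbf d,\mathbf d)\land(C\lor\varphi^+)$. ∎

**Lemma 4.** *Let $\varphi(\widehat{\mathbf c},\mathbf c)$ be a first-order sentence.*

*(a) One can compute in polynomial time a sentence $G$ such that $\langle H_{J,I},\bar I\rangle\models G$ iff $\varphi(J,I)$ and $\varphi(I,I)$.*

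*(b) There is a sentence $F$, built from $\mathbf c$, a non-intensional predicate $\mathit{Neq}$, and the non-intensional constants of $\varphi$, such that whenever $\mathit{Neq}$ denotes disequality, $\langle J,I\rangle\models F$ iff $\varphi(J,I)$ and $\varphi(I,I)$.*

**Proof.** (a) By classical transformations, assume that the functions from $\mathbf c$ and $\widehat{\mathbf c}$ occur in $\varphi$ only in atoms $f(\mathbf x)=y$ and $\widehat f(\mathbf x)=y$. Write $q$ for $\bar f$. Replace the former atoms by $\neg q(\mathbf x,y)$ and the latter by

$$\neg\widehat q(\mathbf x,y)\land\forall z\,\big(q(\mathbf x,z)\land z\ne y\to\widehat q(\mathbf x,z)\big).$$

By Lemma 1(b), the resulting sentence holds of $(H_{J,I},\bar I)$ iff $\varphi(J,I)$. Now apply Lemma 3.

(b) Replace each $\bar f(\mathbf t,t')$ in $G$ by $\mathit{Neq}(f(\mathbf t),t')$. The pair $\langle J,I\rangle$ satisfies $\mathit{Neq}(f(\boldsymbol\xi),\eta)$ iff $\langle H_{J,I},\bar I\rangle$ satisfies $\bar f(\boldsymbol\xi,\eta)$. The claim follows by induction, as in Lemma 2. ∎

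### A.3 Proof of Theorem 2

We use Beth's definability theorem [Chang and Keisler, 1990]. Suppose that any two models of a first-order theory that have the same universe and agree on a subsignature $\sigma$ also agree on a constant $c$. Then one formula of $\sigma$ defines $c$ in all models of the theory.

Since $I\mapsto I^\delta$ is injective, Beth's theorem gives formulas of $\tau\cup\mathbf d$ that define $\mathbf c^I$ in $I^\delta$ for all models $I$ of $\Theta$. Let $\mathit{Im}$ be the sentence saying that these formulas define an interpretation of $\mathbf c$, and that applying $\delta$ to it gives back $\mathbf d$. A model of $\Theta$ satisfies $\mathit{Im}$ iff it has the form $I^\delta$.

($\Leftarrow$) Let the formulas $\lambda_c$ witness that $\delta$ is rewritable. For a sentence $F$, let $\varphi_F(H,T)$ say the following:

> $T=I^\delta$ for a model $I$ of $F$, and either $H=T$, or the formulas $\lambda_c$ define an interpretation $J<^{\mathbf c}I$ with $\langle J,I\rangle\models F$.

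This is a first-order condition. It can be written in polynomial time using $\mathit{Im}$, by unnesting terms in $F$ and $F^*(\widehat{\mathbf c})$ and substituting the definitions of $\mathbf c^I$ and $\mathbf c^J$. Let $\mathit{Tr}(F)$ be the sentence given by Lemma 3.

Among models of $\Theta$, the models of $\mathit{Tr}(\Pi)$ are the interpretations $I^\delta$ with $I\models\Pi$. For such an $I$ and $H<^{\mathbf d}I^\delta$, we have $\langle H,I^\delta\rangle\models\mathit{Tr}(\Pi)$ iff $H$ is decoded to some $J<^{\mathbf c}I$ with $\langle J,I\rangle\models\Pi$. Here we use the fact that decoding does not depend on $F$. Every $J<^{\mathbf c}I$ is obtained from some such $H$. Hence $I^\delta$ is stable iff $I$ is.

($\Rightarrow$) Let $\mathit{Tr}$ be an elimination. Take two disjoint lists $\mathbf c_1,\mathbf c_2$ of new non-intensional constants similar to $\mathbf c$, and a new predicate $\mathit{Neq}$, which we interpret as disequality. Apply Lemma 4(b) to $\widehat{\mathbf c}=\mathbf c\lor\widehat{\mathbf c}=\mathbf c_i$. This gives sentences $F_1,F_2$ such that

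$$\langle J,I\rangle\models F_i\quad\text{iff}\quad J=I\ \text{ or }\ \mathbf c^J=\mathbf c_i^I.$$

Every $I$ is a model of $\{F_1,F_2\}$. It fails to be stable iff $\mathbf c_1^I=\mathbf c_2^I=\mathbf c^J$ for some $J<^{\mathbf c}I$.

Let $I\models\Theta$. We claim that $I^\delta\models\mathit{Tr}(F_1)$. This sentence does not mention $\mathbf c_2$, so we may assume $\mathbf c_2^I=\mathbf c^I$. Then $I$ is a stable model of $\{F_1,F_2\}$, and the claim follows from Definition 1. Symmetrically, $I^\delta\models\mathit{Tr}(F_2)$.

Let $\psi_i(\mathbf c_i)$ be $\mathit{Tr}(F_i)^*(\widehat{\mathbf d})$ with $\mathit{Neq}$ replaced by $\ne$. Since $I$ is stable iff $I^\delta$ is, the following conditions are equivalent for every model $I$ of $\Theta$:

1. some $H<^{\mathbf d}I^\delta$ makes $\psi_1(\mathbf c_1)\land\psi_2(\mathbf c_2)$ true;
2. $\mathbf c_1^I=\mathbf c_2^I=\mathbf c^J$ for some $J<^{\mathbf c}I$.

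Let $\chi(\mathbf c_1)$ be the sentence

$$\mathit{Im}\ \land\ \widehat{\mathbf d}<\mathbf d\ \land\ \psi_1(\mathbf c_1)\land\psi_2(\mathbf c_1),$$

where $\widehat{\mathbf d}<\mathbf d$ expresses $H<^{\mathbf d}T$. Because condition 1 implies condition 2, the theory $\Theta\cup\{\chi(\mathbf c_1),\chi(\mathbf c_2)\}$ entails $\mathbf c_1=\mathbf c_2$. By Beth's theorem, there are formulas $\lambda_c$ of $\tau\cup\mathbf d\cup\widehat{\mathbf d}$ that define $\mathbf c_1$ in all models of $\Theta\cup\{\chi(\mathbf c_1)\}$.

Now let $I\models\Theta$ and $J<^{\mathbf c}I$, and interpret both $\mathbf c_1$ and $\mathbf c_2$ as $\mathbf c^J$. Because condition 2 implies condition 1, some $H<^{\mathbf d}I^\delta$ makes $\chi(\mathbf c_1)$ true. For this $H$, the formulas $\lambda_c$ define $\mathbf c^J$. ∎

### A.4 Proofs of Theorem 3 and Corollary 1

For each $J<^{\mathbf c}I$, we define a ground rule $F_J$ using the names provided by the base. Below, $f$ and $p$ range over the functions and predicates in $\mathbf c$.

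- The body is the conjunction of the atoms $f(\boldsymbol\xi)=\eta$ with $f^J(\boldsymbol\xi)=f^I(\boldsymbol\xi)=\eta$, and the atoms $p(\boldsymbol\xi)$ true in $J$.
- The head is the disjunction of the atoms $\mathit{Neq}(f(\boldsymbol\xi),\eta)$ with $f^J(\boldsymbol\xi)=\eta\ne f^I(\boldsymbol\xi)$, and the atoms $p(\boldsymbol\xi)$ true in $I$ but not in $J$.

The head is nonempty, and $I$ satisfies all these atoms. So $\langle K,I\rangle$ violates $F_J$ iff $K$ satisfies every body atom and no head atom, that is, iff $K=J$.

Let $\Pi$ consist of $\top$ and all rules $F_J$, and let $\Pi_J=\Pi\setminus\{F_J\}$. Then $I$ is a stable model of $\Pi$ and of no $\Pi_J$.

Take a stable model $T$ of $\mathit{Tr}(\Pi)$ that is read as $I$, and let $X$ be its set of true $\mathbf d$-atoms. Let $T_J$ be $T$ without the private constants of $F_J$. It satisfies $\mathit{Tr}(\Pi_J)$ and is read as $I$, so it is not stable. Choose $H_J<T_J$ with $\langle H_J,T_J\rangle\models\mathit{Tr}(\Pi_J)$, and let $X_J\subseteq X$ be its set of true $\mathbf d$-atoms.

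Suppose $X_J=X$. Extend $H_J$ to $H$ by interpreting the private constants of $F_J$ as in $T$. Then $H$ and $T$ agree on all constants of $\mathit{Tr}(F_J)$. Hence $H<T$ and $\langle H,T\rangle\models\mathit{Tr}(\Pi)$, which contradicts the stability of $T$.

Suppose $X_J=X_K$ with $J\ne K$. Extend $H_J$ to $H$ by interpreting the private constants of $F_J$ as in $H_K$. Then $H$ and $H_K$ agree on all constants of $\mathit{Tr}(F_J)$, and $F_J\in\Pi_K$. Again $H<T$ and $\langle H,T\rangle\models\mathit{Tr}(\Pi)$, a contradiction.

Thus the sets $X_J$ are $m-1$ distinct proper subsets of $X$, and $2^{|X|}\ge m$. This proves Theorem 3.

For Corollary 1, take $I$ in which all intensional predicates are empty. Let $M$ be the sum of the numbers $N^{\mathrm{arity}(f)}$ over the functions $f$ in $\mathbf c$, so that $m=N^M$.

(a) The graph representation of $I$ has $M$ true atoms, and $M<M\log_2N$ when $N\ge3$.

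(b) There are at most $rN^n$ atoms of $\mathbf d$. So $rN^n\ge M\log_2N\ge N^n\log_2N$. ∎

### A.5 Proof of Theorem 4

Since $\mathbf c$ has no predicates, all $m$ interpretations $J$ satisfy $J\le^{\mathbf c}I$, for every $I$. By Theorem 3, each $I$ is the reading of a set of at least $\log_2m$ shared atoms. Different interpretations need different sets, so (5) holds.

Conversely, assume (5) and make all $k$ atoms intensional. Choose distinct sets $S_I$ of at least $\log_2m$ atoms, one for each $I$, and read $S_I$ as $I$. The set $S_I$ has at least $m-1$ proper subsets. So there is a mapping $e_I$ from these subsets onto the interpretations different from $I$.

Let $\varphi_F(H,T)$ be a propositional formula saying that $T=S_I$ for a model $I$ of $F$, and that either $H=T$ or $\langle e_I(H),I\rangle\models F$. Let $\mathit{Tr}(F)$ be given by Lemma 3. The models of $\mathit{Tr}(\Pi)$ are the sets $S_I$ with $I\models\Pi$. For $H\subsetneq S_I$, we have $\langle H,S_I\rangle\models\mathit{Tr}(\Pi)$ iff $\langle e_I(H),I\rangle\models\Pi$. Since $e_I$ is onto, $S_I$ is stable iff $I$ is.

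Finally, let $L=\log_2m$ and $k=\lfloor\beta L\rfloor$, where $1<\beta<2$ is fixed. The first term of the sum in (5) is the largest, and there are $O(L)$ terms. By Stirling's formula the sum is $2^{(g(\beta)+o(1))L}$, where

$$g(\beta)=\beta\log_2\beta-(\beta-1)\log_2(\beta-1).$$

This function increases strictly from 0 to 2 on $(1,2)$. So for large $m$, condition (5) fails if $\beta<\gamma$ and holds if $\beta>\gamma$. The sum is monotone in $k$, which gives the last claim. ∎

### A.6 Proof of Theorem 5

Let $\delta$ be the graph representation. Every sentence in its signature has the form $G^{\rm gr}$ for a plain $G$. By the Graph Theorem, an elimination for $\delta$ gives a modular plain translation when $g_f(\mathbf t,t')$ is rewritten as $f(\mathbf t)=t'$. Indeed, the stable models of the translated programs already satisfy $\mathit{UEC}$. Conversely, a modular plain translation $F\mapsto F'$ gives the elimination $F\mapsto(F')^{\rm gr}\land\mathit{UEC}$.

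Let $\Theta_\infty$ be the set of sentences saying that the universe has at least $k$ elements, for all $k$. By Theorem 2, a modular plain translation on the infinite universes exists iff $\delta$ is rewritable for $\Theta_\infty$.

**Part (a).** Given $F$, let $\varphi(H,T)$ say the following:

> $T=I^\delta$ for a model $I$ of $F$, and either $H=T$, or there is $J<^{\mathbf c}I$ that interprets the predicates in $\mathbf c$ as $H$ does and satisfies $\langle J,I\rangle\models F$.

This is a first-order condition, because the functions in $\mathbf c$ are object constants. Let $G$ be given by Lemma 3. Its models are the interpretations $I^\delta$ with $I\models F$.

If such an $I^\delta$ is not stable, then $I$ is not stable, by the choice of $\varphi$. Conversely, let $J<^{\mathbf c}I$ and $\langle J,I\rangle\models F$. Let $H$ have the predicates of $J$ and empty graphs. Then $H<I^\delta$ and $\langle H,I^\delta\rangle\models G$. So the plain sentence corresponding to $G$ has the same stable models as $F$.

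For the second claim, take an infinite $I$ whose intensional predicates are empty. There are finitely many $H<I^\delta$ and infinitely many $J<^{\mathbf c}I$. Hence $\delta$ is not rewritable.

**Part (b).** Let $f\in\mathbf c$ be unary, and let $r$ be a non-intensional unary predicate. Let $F$ be the conjunction of the universal closures of

$$f(f(x))=x,\qquad\neg r(x)\to f(x)=x,\qquad r(x)\land f(x)=x\to f(y)=y,$$

and of the sentences $\forall\mathbf x\exists y\,(h(\mathbf x)=y)$ for the other functions $h$ in $\mathbf c$.

Take a set $U$, a finite nonempty $R\subseteq U$, and $u\in U\setminus R$. Let $I$ have universe $U$ and interpret $r$ as $R$. In $I$, let the unary functions in $\mathbf c$ be the identity, let the object constants in $\mathbf c$ denote $u$, and let the predicates in $\mathbf c$ be empty. Then $I\models F$.

For $J<^{\mathbf c}I$, we have $\langle J,I\rangle\models F$ iff $J$ differs from $I$ only on $f$, and $f^J$ is an involution whose set of fixed points is $U\setminus R$. Hence $I$ is stable iff $|R|$ is odd.

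Let $G$ be a plain sentence in the same signature. Whether $\langle J,I\rangle\models G$ is a first-order property of $(U,R,u)$ expanded by

- the sets $\{\xi:h^J(\xi)=\xi\}$ for the unary functions $h$ in $\mathbf c$, and
- the truth values of $a^J=u$ for the object constants $a$ in $\mathbf c$.

Since $|U|\ge2$, all choices of these sets and truth values occur. Also, $J=I$ iff all the sets equal $U$ and all the values are true. So the stability of $I$ for $G$ is expressed by a fixed monadic second-order sentence about $(U,R,u)$.

We use two standard facts about monadic second-order logic [Libkin, 2004, Chapter 7]. Sufficiently large finite sets without structure satisfy the same sentences of a given quantifier rank, and this equivalence is preserved by disjoint unions. Thus, for fixed $U\setminus R$ and $u$, the stability of $I$ for $G$ is independent of $|R|$ once $|R|$ is large. So $G$ and $F$ do not have the same stable models. Taking $U\setminus R$ finite or infinite gives the two claims.

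**Part (c).** We need a coding lemma, which uses Kuratowski's definition of an ordered pair.

**Lemma 5.** *For each $k\ge2$, there is a first-order formula $\lambda(x_1,\dots,x_k)$ about one binary relation with the following property. For every infinite set $U$ and every nonempty $P\subseteq U^k$, there is $R\subsetneq U^2$ such that $\lambda$ defines $P$ in $(U,R)$.*

**Proof.** We specify the sets $R(u)=\{v:(u,v)\in R\}$. Fix $s\in U$. Since $U$ is infinite, we can choose $R(u)$ for $u\ne s$ so that these sets are the subsets of $U$ with one or two elements, each occurring at least three times.

Say that $u\neq s$ *codes* $(a,b)$ if there are $v,w\ne s$ with

$$R(u)=\{v,w\},\qquad R(v)=\{a\},\qquad R(w)=\{a,b\}.$$

Every pair has at least three codes. An element codes at most one pair, because $\{\{a\},\{a,b\}\}$ determines $(a,b)$.

For $j\ge2$, say that $u$ codes $(a_1,\dots,a_{j+1})$ if it codes a pair $(v,a_{j+1})$ such that $v$ codes $(a_1,\dots,a_j)$. Every $k$-tuple has at least three codes, and an element codes at most one $k$-tuple.

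Let $R(s)$ be the set of all codes of tuples in $P$. Then $s$ is definable as the only element with at least three successors, so the coding relation is definable too. Let $\lambda$ say that some element of $R(s)$ codes $(x_1,\dots,x_k)$. ∎

Let $f\in\mathbf c$ have arity $n\ge2$, and let $J<^{\mathbf c}I$ have an infinite universe $U$. Let $P$ be the Cartesian product of the graphs of $h^J$ over all functions $h$ in $\mathbf c$. It is nonempty, its arity depends only on $\mathbf c$, and each graph is a projection of it. Take $R$ from Lemma 5.

Obtain $H$ from $I^\delta$ by interpreting the predicates in $\mathbf c$ as in $J$, and deleting the atoms $g_f(\xi_1,\dots,\xi_n,\eta)$ with $(\xi_1,\xi_2)\notin R$. Since $R\ne U^2$, we have $H<I^\delta$. The formula $\exists x_3\dots x_ny\;\widehat g_f(x_1,\dots,x_n,y)$ defines $R$. Hence fixed formulas define $P$ and all of $\mathbf c^J$.

Thus $\delta$ is rewritable for $\Theta_\infty$, and Theorem 2 gives a translation computable in polynomial time. ∎

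### A.7 Proof of Theorem 6

Obtain $G_\rho$ from $\varphi_\rho$ by Lemma 4(a). By Lemma 1(a), the pairs that satisfy $\mathit{CG}\land\bigwedge_\rho G_\rho$ are the pairs $\langle H_{J,I},\bar I\rangle$ such that $\varphi_\rho(J,I)$ and $\varphi_\rho(I,I)$ hold for all $\rho$. Also, $H_{J,I}=\bar I$ iff $J=I$. Hence the stable models are the interpretations $\bar I$ such that $I$ satisfies (6). ∎

### A.8 Proof of Theorem 7

Let $\bar I$ now contain the co-graphs and the domains of the intensional functions of $I$. In $H_{J,I}$, interpret $\bar f$ as the complement of the union of the graphs of $f^J$ and $f^I$. Interpret $\mathit{Def}_f$ as the domain of $f^J$, and the predicates in $\mathbf c$ as in $J$.

A pair $\langle H,T\rangle$ satisfies the sentences (7) iff $T=\bar I$ for some $I$, which is then unique. With $\Delta_f$ as in Lemma 1, sentence (3) says that each $\Delta_f(\boldsymbol\xi)$ has at most one element. Sentence (8) says that $\Delta_f(\boldsymbol\xi)$ is empty whenever $\mathit{Def}_f(\boldsymbol\xi)$ is false in $H$.

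These conditions hold iff $H=H_{J,I}$ for some $J\le^{\mathbf c}I$, and this $J$ is unique. The domain of $f^J$ is $\mathit{Def}_f^H$, which is included in the domain of $f^I$, and its values are recovered as in Lemma 1. So Lemma 1(a) holds with $\mathit{PG}$ in place of $\mathit{CG}$. Lemma 1(b) holds, with the same proof, whenever $f^J(\boldsymbol\xi)$ is defined.

For an atomic formula $A$ and $1\le i\le k+1$, consider the following condition.

$(\dagger_{J,i})$ For all values of $y_1,\dots,y_{i-1}$, if $\langle H_{J,I},\bar I\rangle$ satisfies $B_{f_j}(\mathbf t_j,y_j)$ but not $\bar f_j(\mathbf t_j,y_j)$ for every $j<i$, then it satisfies $C_i$.

The pair satisfies (9) iff all conditions $(\dagger_{J,i})$ and $(\dagger_{I,i})$ hold.

Suppose that the first $i-1$ replaced terms are defined in $J$. By Lemma 1(b), their values form the only assignment that satisfies the premise of $(\dagger_{J,i})$. For $i\le k$, the condition then says that the $i$-th term is defined in $J$. For $i=k+1$, it says that $J\models A$. Consequently, if some replaced term is undefined in $J$, the condition for the first such term fails, and so does $A$. Otherwise the first $k$ conditions hold and the last one is equivalent to $J\models A$.

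In both cases, the conditions $(\dagger_{J,i})$ together are equivalent to $J\models A$. The same holds for $I$. This proves the atomic case of Lemma 2 for $F^\bullet$. The induction steps and the conclusion are the same as in Section A.1. ∎
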